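# Minimax rates for the intercept and the error distribution in high-dimensional regression with asymmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regression errors are independent of the covariates, asymmetry leaves the Huber slopes unchanged and moves only the intercept. We determine how accurately that intercept, and the whole error distribution, can be estimated. Consider $n$ observations, $d$ covariates and $s$ nonzero slopes, and suppose that $\delta^2=s\log(dn)/n$ is small. For sub-Gaussian designs whose sparse projections have densities of bounded variation, we estimate the error distribution function uniformly at the rate $n^{-1/2}+\delta^{3/2}$, with no assumption on the error law. If the error density is bounded and locally bounded below, we estimate the Huber intercept with bounded threshold $\tau\ge0$ at the rate $n^{-1/2}+\delta^2/\sqrt{\tau+\delta}$. Both rates are minimax optimal, even for a known standard Gaussian design, when $d\ge\max(n^a,s^{2+a})$ for some $a>0$. The first is optimal up to logarithms for all $s\le d$, including regression without sparsity. Our estimator is computationally expensive. For $d\ge8s^2$, we show that statistical query algorithms with polynomially many queries cannot estimate the distribution function faster than $\sqrt{s/n}$, up to logarithms.

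*Keywords:* Huber loss; Intercept; Minimax lower bound; Residual empirical process

## 1. Introduction

Debiasing has made confidence intervals available for individual slopes in sparse linear models (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Han et al. (2022) carry this approach over to heavy-tailed and asymmetric errors. Their starting point is that the population Huber regression has the true slopes, while its intercept $\mu_\tau^*$ depends on the error law and on the threshold $\tau$. They bound the joint estimation error of intercept and slopes, and then construct intervals for the slopes alone. Yet the intercept is needed to locate the response, and the error distribution is needed for conditional quantiles and for the residual bootstrap.

The usual estimator of the error distribution is the empirical distribution of residuals. Its behavior with many parameters is studied by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001), and with adaptive lasso residuals by Chatterjee et al. (2015). These works analyze particular estimators under regularity conditions on the error density. El Karoui and Purdom (2018) propose deconvolution when the dimension is proportional to the sample size. For slopes, minimax interval lengths under Gaussian errors are given by Cai and Guo (2017), and adaptation to unknown symmetric error laws is studied by Compton and Schramm (2026). We know of no minimax result for the error distribution itself in these settings.

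In this article, we show that the minimax rate for the error distribution function, over all error laws, is
$$n^{-1/2}+(s\log d/n)^{3/4}.$$
This holds for a class of continuous designs when $d\ge\max(n^a,s^{2+a})$. Root-$n$ estimation is therefore possible exactly when $s^3\log^3d=O(n)$. The same cubic expression occurs in Condition (C6) of Han et al. (2022), as part of a sufficient condition for slopes. For the error law it cannot be relaxed. We also find the sharp rate for $\mu^*_\tau$, from the median ($\tau=0$) to any fixed threshold. A separate argument shows that the exponent $3/4$ persists without sparsity. Residuals from an estimator with the usual lasso accuracy guarantee only the exponent $1/2$, and we give evidence that this gap is computational.

Several ingredients come from earlier work. Estimation by minimum distance from independence is due to Manski (1983); see also Brown and Wegkamp (2002). Compton and Valiant (2025) compare square roots of interval probabilities for adaptive location estimation. Our weights follow Javanmard and Montanari (2014). Hiding a sparse signal in the noise is the device of Ingster et al. (2010) and Cai and Guo (2017). The query lower bound uses the method of Feldman et al. (2017) and Diakonikolas et al. (2017). The exponent $3/4$ is familiar from the remainder in the expansion of Bahadur (1966), whereas here it limits every estimator.

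Section 2 describes the estimators and their accuracy. Section 3 gives the lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2. Upper bounds

### 2.1. Model and estimation method

We observe $n=2N$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where
$$Y=\mu^*+X^\top\beta^*+\epsilon,\qquad \|\beta^*\|_0\le s,\tag{1}$$
and $\epsilon$ is independent of $X$. The bound $1\le s\le d$ is known, and $\|\beta^*\|_2$ is unrestricted. Put $U=\mu^*+\epsilon$, and write $F$ for both its law and its distribution function. For $\tau\ge0$, define
$$F_\tau(x)=\frac12\int_{-1}^1F(x+\tau v)\,dv .$$
The Huber score $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$ satisfies $E\psi_\tau(U-x)=\tau\{1-2F_\tau(x)\}$. Hence the intercept $\mu_\tau^*$ of Han et al. (2022) solves $F_\tau(x)=1/2$. We let $\mu_0^*$ be the median of $F$.

We first choose slopes whose residuals look independent of the covariates. For a law $P$ of $(X,Y)$, let $X'$ be an independent copy of $X$, and set
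$$D(b,P)=\sup_{h,A,B}\Big|P\{Y-X^\top b-X^\top h\in A,\ X^\top h\in B\}^{1/2}-(P\otimes P)\{Y-X^\top b-X'^\top h\in A,\ X'^\top h\in B\}^{1/2}\Big|.$$
The supremum is over $2s$-sparse vectors $h$ and intervals $A,B$, bounded or not. With $P_N$ the empirical law of the first $N$ observations, take
$$\widehat\beta\in\operatorname*{argmin}_{\|b\|_0\le s}D(b,P_N).\tag{2}$$
The criterion takes finitely many values, so the minimum is attained.

On the second half of the sample, choose weights $\omega_i$ that minimize $\sum_{i>N}\omega_i^2$ subject to
$$\frac1N\sum_{i>N}\omega_i=1,\qquad\Big\|\frac1N\sum_{i>N}\omega_iX_i\Big\|_\infty\le\lambda=C_0\sqrt{\frac{\log(dn)}n}.\tag{3}$$
If (3) is infeasible, put $\omega_i=1$. The estimators are
$$\widehat F(x)=\frac1N\sum_{i>N}\omega_iI(Y_i-X_i^\top\widehat\beta\le x),\qquad\widehat\mu_\tau=\inf\{x:\widehat F_\tau(x)\ge1/2\},$$
where $\widehat F_\tau$ is obtained from $\widehat F$ as $F_\tau$ is from $F$. For $\tau>0$, $\widehat\mu_\tau$ solves a weighted Huber equation.

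### 2.2. Theoretical results

Fix $L\ge10$, $\bar\tau>0$ and $a\in(0,1]$, and let $0\le\tau\le\bar\tau$. Positive constants $c,C$ depend only on $L,\bar\tau,a$, and $C_0$ is a sufficiently large constant of this kind. Put
$$\delta=\sqrt{s\log(dn)/n}.$$
Throughout, $n$ is sufficiently large and $\delta$ is at most a sufficiently small constant. With $Z=(1,X^\top)^\top$, we use the following conditions.

(C1) The eigenvalues of $S=E(ZZ^\top)$ lie in $[1/L,L]$, and $v^\top Z$ has sub-Gaussian norm at most $L\|v\|_2$ for every $v$.

(C2) For each nonzero $2s$-sparse $h$, the variable $W=X^\top h$ has a density $p$ with $\int|p(w+v)-p(w)|\,dw\le L|v|/\mathrm{sd}(W)$ for all $v$.

(C3) The law $F$ has a density $f\le L$, and $f\ge1/L$ on $[\mu_\tau^*-1/L,\ \mu_\tau^*+1/L]$.

Condition (C1) corresponds to the eigenvalue and tail assumptions of Han et al. (2022). We need no sparsity of $S^{-1}$. Condition (C2) is additional and excludes discrete covariates. It holds for every nondegenerate Gaussian or log-concave design, because a standardized log-concave density is unimodal and bounded by one. The upper bounds use (C3) only for the intercept.

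**Theorem 1.** *Under (C1) and (C2), for every law $F$ and every $t>0$, with probability at least $1-e^{-2t^2}-C/n$,*
$$\|\widehat F-F\|_\infty\le C\{(1+t)n^{-1/2}+\delta^{3/2}\}.$$

The law $F$ may have atoms and need not have any moments. Below the cube-root threshold, the unobserved errors can be replaced by residuals at no asymptotic cost.

**Corollary 1.** *Assume (C1), (C2), $EX=0$ and $s\log(dn)=o(n^{1/3})$. Compute $\widehat F$ with unit weights, repeat with the two halves exchanged, and let $\widehat F^{avg}$ be the average. Let $\mathbb F_n$ be the empirical distribution function of $U_1,\dots,U_n$. Then $\sqrt n\|\widehat F^{avg}-\mathbb F_n\|_\infty\to0$ in probability, uniformly in $F$ and $\beta^*$.*

By the inequality of Massart (1990), the band $\widehat F^{avg}\pm\{\log(2/\xi)/(2n)\}^{1/2}$ then has asymptotic coverage at least $1-\xi$. We next turn to the intercept.

**Theorem 2.** *Under (C1)–(C3), for each fixed $t>0$, with probability at least $1-e^{-2t^2}-C/n$,*
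$$|\widehat\mu_\tau-\mu_\tau^*|\le C\Big\{\frac{1+t}{\sqrt n}+\frac{\delta^2}{\sqrt{\tau+\delta}}\Big\}.$$

**Remark 1.** The choice of slope estimator matters. If $X\sim N(0,I_d)$ and the slopes have error $r$, held-out residuals have law $F*N(0,r^2)$. For the Pareto errors simulated by Han et al. (2022), its distribution function differs from $F$ by order $r$ at the left endpoint. The usual accuracy $r\asymp\delta$ thus gives error of order $\delta$. Criterion (2) does better because a feature of $F$ that is sharp enough to cause a larger bias than $\delta^{3/2}$ also reveals the error in the slopes.

## 3. Lower bounds

### 3.1. Minimax lower bounds

Let $\mathcal P_\tau$ consist of the models (1) with $X\sim N(0,I_d)$ and $F$ satisfying (C3). Conditions (C1) and (C2) hold on this class. The infima below are over all estimators.

**Theorem 3.** *If $d\ge\max(n^a,s^{2+a})$, then*
$$\inf_{\widetilde\mu}\sup_{\mathcal P_\tau}P\Big\{|\widetilde\mu-\mu_\tau^*|\ge c\Big(\frac1{\sqrt n}+\frac{\delta^2}{\sqrt{\tau+\delta}}\Big)\Big\}\ge\frac13 .$$
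*For $\tau=0$, the same bound holds for estimating $F(0)$.*

Theorems 1 and 2 are therefore sharp up to constants in this regime. The models in the proof have $\|\beta^*\|_2\le1$ and smooth error densities with Gaussian tails and bounded Fisher information. Thus these restrictions do not improve the rate of Theorem 1.

**Remark 2.** For fixed $\tau>0$, the rate is $n^{-1/2}+s\log d/n$. For a slope under Gaussian errors, the second term disappears when the design law is known (Cai and Guo, 2017). For the Huber intercept it remains. Asymmetry is responsible: if $F$ were symmetric, $F$ and the marginal law of $Y$ would have the same center.

The next theorem removes the restriction on $d$ and includes ordinary regression with $s=d$ covariates.

**Theorem 4.** *For all $1\le s\le d$,*
$$\inf_{\widetilde\mu}\sup_{\mathcal P_0}P\Big\{|\widetilde\mu-\mu_0^*|\ge c\Big(\frac1{\sqrt n}+\frac{(s/n)^{3/4}}{(\log n)^{1/4}}\Big)\Big\}\ge\frac13 ,$$
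*and the same bound holds for estimating $F(0)$.*

Both proofs exhibit two mixtures at total variation distance at most $1/3$. An interval with uniform 95% coverage contains both target values with probability above $1/2$ under either mixture. Hence the bounds also apply to the length of confidence intervals.

**Corollary 2.** *Suppose $d\ge\max(n^a,s^{2+a})$.*

*(a) The intercept $\mu_\tau^*$ can be estimated at the root-$n$ rate uniformly over $\mathcal P_\tau$ if and only if $s\log d=O(n^{1/3}+\sqrt{n\tau})$.*

*(b) Restrict $\mathcal P_0$ to densities with $|f(x)-f(y)|\le L|x-y|^\gamma$, where $0<\gamma\le1$. The minimax rate for $F$ in the supremum norm, and for its median, is $n^{-1/2}+\delta^{\max(3/2,\,1+\gamma)}$. The estimators of Section 2 attain it without knowledge of $\gamma$.*

### 3.2. A computational lower bound

A statistical query algorithm sees the law $P$ of $(X,Y)$ only through an oracle. Given a function $\phi$ with values in $[0,1]$, the oracle VSTAT$(n)$ returns $p=E_P\phi$ up to an arbitrary error of at most $\max\{1/n,\sqrt{p(1-p)/n}\}$ (Feldman et al., 2017). Queries may be adaptive and randomized.

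**Theorem 5.** *Let $q\ge1$ be an integer, and suppose $d\ge8s^2$ and $s\ge2\log(qn^2)$. For every algorithm making at most $q$ queries, there are a model in $\mathcal P_0$ and a VSTAT$(n)$ oracle for which, with probability at least $1/3$, its error in estimating $\mu_0^*$ is at least*
$$c\sqrt{\frac{s}{n\log n\,\log(qn)}}.$$
*The same holds for estimating $F(0)$.*

Under (C1) and (C3), held-out residuals from any slope estimator with $\ell_2$ error $O(\delta)$ estimate $F$ within $O_p(\delta)$. Under the conditions of Theorem 5, polynomially many queries can improve on this only by logarithmic factors.

## 4. Concluding remarks

Asymmetry costs nothing for the identification of Huber slopes, but it limits inference on the intercept. In the regime of Theorem 3, the root-$n$ boundary for $s\log d$ is $n^{1/2}$ at a fixed threshold. It falls to $n^{1/3}$ for the median and for the error distribution.

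Several questions remain. Our upper bounds require continuous covariates, identically distributed errors and a known sparsity bound. Outside the regime of Theorem 3, a logarithmic gap separates Theorems 1 and 4, and we have not determined the rate for $\tau>0$. Theorem 5 concerns a restricted model of computation and does not exclude all polynomial-time algorithms.

## Appendix A. Proofs

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. If a class $\mathcal S$ picks out at most $m$ subsets of any $2N$ points, then with probability at least $1-\xi$,
$$\sup_{E\in\mathcal S}|P_N(E)^{1/2}-P(E)^{1/2}|\le2\sqrt{\log(8m/\xi)/N}.\tag{A.1}$$

For real random variables, define
$$\rho(V_1,V_2)=\sup_A|P(V_1\in A)^{1/2}-P(V_2\in A)^{1/2}|,\qquad\Omega(r)=\sup_{|v|\le r}\rho(U,U+v),$$
where $A$ ranges over intervals. Then $\rho$ is a translation invariant metric on laws. Consequently,
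$$\Omega(tr)\le(1+t)\Omega(r)\quad(t\ge0),\qquad F(x+r)-F(x)\le2\Omega(r).\tag{A.2}$$
The second bound follows by taking $A$ to be a half-line. Since $(\sqrt p-\sqrt{p'})^2$ is jointly convex in $(p,p')$, the function $\rho^2$ is jointly convex under mixing.

### A.1. Two lemmas

Put $h=\beta^*-\widehat\beta$. Conditionally on the first half of the sample, let $W=X^\top h$ for a new $X$, and let $r=\mathrm{sd}(W)$. Applying (C1) to the vector $(-EW,h^\top)^\top$ gives
$$\|h\|_2\le Cr,\qquad\|h\|_1\le C\sqrt s\,r,\qquad EW^8\le Cr^8.\tag{A.3}$$
If $r=0$, then $h=0$ and all bias terms below vanish. We therefore assume $r>0$.

**Lemma 1.** *Under (C1) and (C2), $\Omega(r)\le C\delta$ with probability at least $1-1/n$.*

*Proof.* Call $\{(x,y):\theta_0y+\theta^\top x\in A\}$ a slab if $\|\theta\|_0\le3s$ and $A$ is an interval. Slabs pick out at most $d^{3s}(2N+1)^{6s+4}$ subsets of $2N$ points. By (A.1), with probability at least $1-1/n$, we have $|P_N(E)^{1/2}-P(E)^{1/2}|\le C\delta$ for all intersections $E$ of two slabs. We work on this event.

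The first set in the definition of $D$ is such an intersection. Every section of the second set, with either $(x,y)$ or $x'$ fixed, is a slab or empty. By convexity, replacing one factor of $P_N\otimes P_N$ at a time changes the square root of its probability by at most $C\delta$. Hence $|D(b,P_N)-D(b,P)|\le C\delta$ for all $s$-sparse $b$. Independence gives $D(\beta^*,P)=0$, so $D(\widehat\beta,P)\le C\delta$.

Let $W_B'$ be independent of $(U,W)$, with the law of $W$ given $W\in B$. At $b=\widehat\beta$ and $h=\beta^*-\widehat\beta$, the two probabilities in $D$ are $P(W\in B)F(A)$ and $P(W\in B)P(U+W-W'_B\in A)$. Therefore
$$\rho(U,\ U+W-W_B')\le C\delta\,P(W\in B)^{-1/2}.\tag{A.4}$$

Fix $\eta\in(0,1)$. If $|v|\le\eta r$, (C2) provides a coupling $(W_1,W_2)$ of $W$ and $W+v$ with $P(W_1\ne W_2)\le L\eta$. Convexity, (A.2), (A.3) and the Cauchy–Schwarz inequality give
$$\rho^2(U+W,\ U+W+v)\le\Omega(r)^2E\big\{(1+|W_1-W_2|/r)^2I(W_1\ne W_2)\big\}\le C\eta^{1/2}\Omega(r)^2.\tag{A.5}$$

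Call $w$ good if $B=[w-\eta r,w+\eta r]$ satisfies $P(W\in B)\ge\eta/6$. By (A.5) and convexity, replacing $W'_B$ by $w$ in (A.4) costs at most $C\eta^{1/4}\Omega(r)$. Thus every good $w$ satisfies
$$\rho(U+w,\ U+W)\le C\eta^{-1/2}\delta+C\eta^{1/4}\Omega(r).\tag{A.6}$$

We claim that each $v$ with $|v|\le r/(2L)$ is a difference of two good points. The function $\bar p(w)=P(|W-w|\le\eta r)/(2\eta r)$ is a probability density, and (C2) gives $\int\min\{\bar p(w),\bar p(w+v)\}\,dw\ge3/4$. By Chebyshev's inequality, $\bar p$ has mass at most $1/4$ outside $[EW-3r,EW+3r]$. So the minimum is at least $1/(12r)$ at some $w$, and both $w$ and $w+v$ are good.

The triangle inequality, (A.6) and (A.2) now yield
$$\Omega(r)\le(1+2L)\,\Omega\{r/(2L)\}\le C\eta^{-1/2}\delta+C\eta^{1/4}\Omega(r).$$
Choose $\eta$ so that the last coefficient is at most $1/2$. Since $\Omega(r)\le1$, the last term can be absorbed on the left. ∎

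**Lemma 2.** *Assume (C1), and condition on a first half-sample for which $\Omega(r)\le C\delta$. Let*
$$\kappa_\tau=\sup_{x,\ 0\le v\le r}|F_\tau(x+v)-2F_\tau(x)+F_\tau(x-v)|.$$
*With probability at least $1-e^{-2t^2}-C/n$,*
$$\|\widehat F_\tau-F_\tau\|_\infty\le C\{(1+t)n^{-1/2}+\delta^2+\kappa_\tau\}.$$

*Proof.* We begin with a case of the inequality of Whitney (1957). Fix $x$ and put
$$\ell=\{F_\tau(x+r)-F_\tau(x)\}/r,\qquad R(w)=F_\tau(x+w)-F_\tau(x)-\ell w.$$
By (A.2), $|\ell|\le C\delta/r$. Since $R(0)=R(r)=0$, we have $|2R(w)-R(2w)|\le\kappa_\tau$ on $[0,r/2]$ and $|2R(w)-R(2w-r)|\le\kappa_\tau$ on $[r/2,r]$. Taking suprema shows that $|R|\le\kappa_\tau$ on $[0,r]$, and hence $|R|\le2\kappa_\tau$ on $[-r,r]$. Summing second differences gives $|R(jv)|\le j|R(v)|+j^2\kappa_\tau/2$ for integers $j\ge1$ and $|v|\le r$. Therefore
$$|R(w)|\le C\kappa_\tau(1+w^2/r^2)\quad\text{for all }w.\tag{A.7}$$

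Next let $\omega_i^0=Z_i^\top S^{-1}e_1$, where $e_1=(1,0,\dots,0)^\top$, so that $E(\omega_i^0Z_i)=e_1$. All sums below are over $i>N$. By Bernstein's inequality, with probability at least $1-1/n$,
$$\Big\|N^{-1}\sum\omega_i^0Z_i-e_1\Big\|_\infty\le\lambda/2\le1/2,\qquad\sum(\omega_i^0)^2\le CN.$$
Dividing the $\omega_i^0$ by their average then gives a feasible point of (3), so $\|\omega\|_2^2\le CN$. Put $W_i=X_i^\top h$. By (A.3) and Chebyshev's inequality, $\sum(1+W_i^2/r^2)^2\le CN$ with probability at least $1-C/n$. Condition on covariates for which these events hold.

The residuals are $U_i+W_i$, so the conditional bias of $\widehat F_\tau(x)$ is
$$-\frac\ell N\sum\omega_iW_i+\frac1N\sum\omega_iR(-W_i).$$
In absolute value, the first term is at most $|\ell|\lambda\|h\|_1\le C\delta^2$. The second is at most $C\kappa_\tau$, by (A.7) and the Cauchy–Schwarz inequality.

Finally, let $T=N\|\widehat F-E\widehat F\|_\infty$, with conditional expectations. After symmetrization and ordering of the residuals, the supremum is bounded by a maximum of Rademacher partial sums. Doob's inequality gives $ET\le4\|\omega\|_2$. The bounded differences inequality gives $P\{T>(4+t)\|\omega\|_2\}\le e^{-2t^2}$. Passing from $\widehat F$ to $\widehat F_\tau$ averages over shifts and cannot increase the supremum norm. ∎

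### A.2. Proofs of Theorem 1, Corollary 1 and Theorem 2

We work on the event of Lemma 1. For every interval $A$ and $0\le v\le r$,
$$|F(A+v)-F(A)|\le C\delta\{F(A+v)^{1/2}+F(A)^{1/2}\}.\tag{A.8}$$

*Proof of Theorem 1.* Take $A=(x-v,x]$. The left side of (A.8) is the absolute second difference of $F$, and both probabilities on the right are at most $C\delta$ by (A.2). Thus $\kappa_0\le C\delta^{3/2}$, and Lemma 2 applies. ∎

*Proof of Corollary 1.* Since $EW=0$, (A.7) gives $\sup_x|P(U+W\le x)-F(x)|\le C\delta^{3/2}=o(n^{-1/2})$. Also,
$$I(U+W\le x)-I(U\le x)=I(U+W\le x<U)-I(U\le x<U+W).$$
Each event on the right has probability at most $2E\Omega(|W|)\le C\delta$ and is an intersection of two half-planes in $(U,W)$. By (A.1), with probability at least $1-1/n$, their frequencies in the second half differ from their probabilities by at most
$$C\{(\delta\log n/n)^{1/2}+\log n/n\}=o(n^{-1/2}),$$
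uniformly in $x$. Exchange the halves and average. ∎

*Proof of Theorem 2.* By (C3) and (A.2), $\min(r,2/L)/L\le C\delta$, so $r\le C\delta$. For $\tau>0$, put $A_y=(y-\tau,y+\tau]$. Then
$$F_\tau(x+v)-2F_\tau(x)+F_\tau(x-v)=\frac1{2\tau}\int_{x-v}^x\{F(A_y+v)-F(A_y)\}\,dy.$$
Since $F(A_y)\le2L\tau$ for all $y$, (A.8) gives $\kappa_\tau\le Cr\delta/\sqrt\tau\le C\delta^2/\sqrt\tau$. Moreover, $\kappa_\tau\le\kappa_0\le C\delta^{3/2}$. Hence $\delta^2+\kappa_\tau\le C\delta^2/\sqrt{\tau+\delta}$ for $0\le\tau\le\bar\tau$.

By (C3), $F_\tau$ has slope at least $c$ within $1/L$ of $\mu_\tau^*$. It follows that $|\widehat\mu_\tau-\mu_\tau^*|\le C\|\widehat F_\tau-F_\tau\|_\infty$ whenever this norm is sufficiently small. Lemma 2 completes the proof. ∎

### A.3. Proofs of Theorem 3 and Corollary 2

Suppose that two mixtures of models have total variation distance at most $1/3$, and that the target is constant on each, with values $\Delta$ apart. Then every estimator errs by at least $\Delta/2$ with probability at least $1/3$ under some model. Taking $\beta^*=0$ and error laws $N(0,1)$ and $N(n^{-1/2}/2,1)$ gives the terms $n^{-1/2}$ in Theorems 3 and 4. It remains to obtain the second terms.

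Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $H\sim N(0,1)$, and $\varphi^\circ$ is the $N(0,1+r^2)$ density. The number $r$ is now a parameter of the construction.

*Proof of Theorem 3.* Let $r^2=c_1s\log d/n$, with $c_1$ small. Then $r\asymp\delta$ and $r\le1/2$. Put $w=\tau+3r$. Fix a smooth function $0\le\Psi\le1$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Define
$$G(x)=c_0w^{-1/2}(x^2-\tau^2/3)\Psi(x/w),\qquad F=\Phi+G .$$
The function $g=G'$ is supported in $[-3w,3w]$, with $|g|\le Cc_0w^{1/2}$ and $|g'|\le Cc_0w^{-1/2}$. For small $c_0$, we have $|g|\le\varphi/2$ and $\int g'^2\le1$. So $f=\varphi+g$ is a density. Let $F^\circ=F*N(0,r^2)$. Its density $f^\circ$ lies between $\varphi^\circ/2$ and $3\varphi^\circ/2$.

*Separation.* Let $V$ be uniform on $[-1,1]$ and independent of $H$. Since $EG(\tau V)=0$, the Huber intercept of $F$ is zero. If $|\tau V+rH|>2w$, then $r|H|>w$, so $|H|>3$ and $|\tau V+rH|\le2r|H|$. Hence
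$$F_\tau^\circ(0)-\tfrac12=EG(\tau V+rH)\ge c_0w^{-1/2}r^2\big[1-4E\{H^2I(|H|>3)\}\big]\ge\frac{c_0r^2}{2\sqrt w}.\tag{A.9}$$
As $f^\circ\le1$, the Huber intercept of $F^\circ$ is at most $-c_0r^2/(2\sqrt w)$. Since $\|G\|_\infty\le Cc_0$, it is at least $-1/2$ for small $c_0$. Both laws therefore satisfy (C3). The separation is of order $\delta^2/\sqrt{\tau+\delta}$. For $\tau=0$, (A.9) also separates $F^\circ(0)$ from $F(0)$.

*Indistinguishability.* Take $s$ disjoint blocks of $M=\lfloor d/s\rfloor$ coordinates. Draw a unit vector $u$ by putting $s^{-1/2}$ at one uniformly chosen position in each block. Let $P_u$ have slopes $ru$ and error law $F$, and let $Q$ have zero slopes and error law $F^\circ$. The likelihood ratio for one observation is $\Lambda_u=f(Y-ru^\top X)/f^\circ(Y)$. Expanding it in Hermite polynomials of $u^\top X$ gives
$$E_Q\Lambda_u\Lambda_{u'}=1+\sum_{j\ge1}a_j(u^\top u')^j,\qquad a_j\ge0,\qquad\sum_{j\ge1}a_j=\int\frac{\operatorname{Var}f(y-rH)}{f^\circ(y)}\,dy.\tag{A.10}$$
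For $f=\varphi$, the integral equals $r^2$. For our $f$, the Gaussian Poincaré inequality bounds it by
$$4r^2+4r^2\int g'(x)^2E\{1/\varphi^\circ(x+rH)\}\,dx\le Cr^2 .$$

For independent $u,u'$, we have $u^\top u'=J/s$ with $J\sim\mathrm{Bin}(s,1/M)$. Thus
$$1+\chi^2(E_uP_u^n,Q^n)\le E\exp(Cnr^2J/s)\le\exp\{(s/M)d^{Cc_1}\}.$$
Since $s/M\le2s^2/d\le2d^{-a/3}$, the right side tends to one if $Cc_1\le a/6$. The total variation distance therefore tends to zero. ∎

*Proof of Corollary 2.* Part (a) follows from Theorems 2 and 3. For the upper bound in (b), use $\kappa_0\le Lr^{1+\gamma}\le C\delta^{1+\gamma}$ together with $\kappa_0\le C\delta^{3/2}$ in Lemma 2, where $r=\mathrm{sd}(W)$. For the lower bound, use the construction above with $\tau=0$. If $\gamma\le1/2$, its densities already satisfy the Hölder condition. If $\gamma>1/2$, multiply $G$ by $r^{\gamma-1/2}$. The Hölder condition then holds, and (A.9) is of order $r^{1+\gamma}$. ∎

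### A.4. Proof of Theorem 4

This proof and the next use an oscillating perturbation. Let $p_0$ be a smooth probability density supported in $[1,2]$, and put $K(x)=\int\cos(zx)p_0(z)\,dz$. For $0<r\le1/2$ and $0<\alpha\le1/4$, define
$$w=\frac r{4\sqrt{\log n}},\qquad\zeta(x)=\alpha K'(x/w),\qquad f=\varphi\,(1+\zeta).$$
The function $\zeta$ is odd, $|\zeta|\le1/2$ and $\int\zeta^2\le C\alpha^2w$. In particular, $f$ is a density. All frequencies of $\zeta$ are at least $1/w$, so every normal variable $V$ with variance $v$ satisfies
$$|E\zeta(V)|\le e^{-v/(2w^2)}.\tag{A.11}$$
Since $K$ is a Schwartz function with $K(0)=1$, and $w\to0$, we have $F(0)-1/2=\alpha w\{\varphi(0)+o(1)\}$ and $\|F-\Phi\|_\infty\le C\alpha w$. Hence $F$ satisfies (C3) with $\tau=0$. Its median and its value at zero differ from those of $\Phi$ by at least $c\alpha w$.

For bounded $s$, the term $n^{-1/2}$ dominates, so assume that $s$ exceeds a large constant. Take $r=\sqrt{s/n}$ and $\alpha=c_2r/\sqrt w\le2c_2\sqrt\delta$, with $c_2$ small. The separation $\alpha w$ is of order $(s/n)^{3/4}(\log n)^{-1/4}$.

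*Reduction to residuals.* Compare the error densities $f$ and $\varphi$. In both cases, give the first $s$ slopes the prior $\beta\sim N(0,t_0^2I_s)$ and set the others to zero. Let $\mathbf X$ be the corresponding $n\times s$ design, $\Pi$ the projection onto its column space, and $\mathbf U$ the error vector. Put $\mathbf R=(I-\Pi)\mathbf U$. The other covariates are uninformative, and the remaining data are equivalent to $(\mathbf X,\mathbf R,\mathbf X\beta+\Pi\mathbf U)$. As $t_0\to\infty$, dominated convergence shows that deleting the shift $\Pi\mathbf U$ changes this law by a vanishing amount in total variation. It suffices to show that the two laws of $(\mathbf X,\mathbf R)$ have $\chi^2$ divergence below $4/9$, because total variation is at most $\sqrt{\chi^2}/2$.

Under normal errors, let $\mathbf U,\mathbf U'$ be conditionally independent error vectors given $(\mathbf X,\mathbf R)$. Then
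$$1+\chi^2=E\prod_{i=1}^n\{1+\zeta(U_i)\}\{1+\zeta(U_i')\}.\tag{A.12}$$

*The joint law of the two error vectors.* Put $\mathbf D=(\mathbf U-\mathbf U')/\sqrt2$ and $\mathbf M=(\mathbf U+\mathbf U')/\sqrt2$. Given $\Pi$, these are independent with laws $N(0,\Pi)$ and $N(0,2I-\Pi)$. Decompose $\mathbf M$ along $\mathbf D$ and its orthogonal complement. Since $\mathbf D$ lies in the range of $\Pi$, the following three variables are independent:
$$\|\mathbf D\|_2^2\sim\chi_s^2,\qquad M_\parallel\sim N(0,1),\qquad\|\mathbf M_\perp\|_2^2\sim\chi_{s-1}^2+2\chi^2_{n-s}.$$
They determine the law of $(\mathbf D,\mathbf M)$, because the Gaussian design makes that law invariant under simultaneous orthogonal transformations.

By the beta–gamma relations, the first variable has the law of $t^2\chi_n^2$, where $t^2\sim\mathrm{Beta}\{s/2,(n-s)/2\}$. The third has the law of $\sigma^2\chi^2_{n-1}$, where $2-\sigma^2\sim\mathrm{Beta}\{(s-1)/2,(n-s)/2\}$. All factors are independent. We may therefore generate the pair by drawing $(t,\sigma)$, then $\mathbf D\sim N(0,t^2I_n)$, and then a centered normal $\mathbf M$ with variance one along $\mathbf D$ and $\sigma^2$ in the orthogonal directions.

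Since $1\le\sigma^2\le2$, the conditional density of $\mathbf M$ is at most $\sqrt2$ times the $N(0,\sigma^2I_n)$ density. The product in (A.12) is nonnegative and $\zeta$ is odd, so
$$1+\chi^2\le\sqrt2\,E\{1+\Gamma(t,\sigma)\}^n,\qquad\Gamma(t,\sigma)=E\Big\{\zeta\Big(\frac{\sigma H+tH'}{\sqrt2}\Big)\zeta\Big(\frac{\sigma H-tH'}{\sqrt2}\Big)\Big\},$$
where the expectation defining $\Gamma$ is over independent standard normal variables $H,H'$.

*Conclusion.* Given the first argument of $\zeta$, the second has variance $2\sigma^2t^2/(\sigma^2+t^2)\ge t^2$. If $t\ge r/2$, (A.11) gives $|\Gamma|\le n^{-2}$. For all $t$, the Cauchy–Schwarz inequality gives $|\Gamma|\le C\alpha^2w=Cc_2^2s/n$. Finally,
$$P(t<r/2)\le P(\chi_s^2<s/2)+P(\chi_n^2>2n)\le2e^{-s/16}.$$
Thus $1+\chi^2\le\sqrt2\,(e^{1/n}+2e^{-s/16+Cc_2^2s})$. This is below $13/9$ when $c_2$ is small and $s,n$ are large. ∎

### A.5. Proof of Theorem 5

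Put $m=qn^2$, and draw $m$ independent unit vectors from the block prior of Section A.3. For any pair, $P(J\ge j)\le(s/M)^j\le8^{-j}$. A union bound with $j=\lceil\log m\rceil$ gives a family whose pairwise inner products lie in $[0,(\log m)/s]\subset[0,1/2]$.

Use the density $f$ of Section A.4 with $\alpha=1/4$ and $r^2=s/(8n\log m)$. Let $P_u$ have slopes $ru$ and error density $f$. Let $Q$ have zero slopes and error density $\varphi^\circ$. The targets under $P_u$ and $Q$ differ by at least $cw$, which has the order stated in the theorem. The likelihood ratio is
$$\Lambda_u=\Lambda_u^0\{1+\zeta(Y-ru^\top X)\},\qquad\Lambda_u^0=\varphi(Y-ru^\top X)/\varphi^\circ(Y).$$
By (A.10), $1\le E_Q\Lambda^0_u\Lambda^0_{u'}\le1+r^2u^\top u'$. In particular, $E_Q(\Lambda_u-1)^2\le3$.

For $u\ne u'$, reweight $Q$ proportionally to $\Lambda_u^0\Lambda_{u'}^0$. The vector $(Y,u^\top X,u'^\top X)$ remains centered normal. Its last coordinate has conditional precision $r^2+\{1-(u^\top u')^2\}^{-1}\le2$ given the other two. Oddness of $\zeta$ and (A.11) therefore give
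$$|E_Q(\Lambda_u-1)(\Lambda_{u'}-1)|\le r^2u^\top u'+n^{-4}\le1/(4n).$$

Fix a query $\phi$, and write $p=E_Q\phi$ and $p_u=E_{P_u}\phi$. Let $\mathcal B$ be the set of $u$ for which $p$ is not a permitted answer under $P_u$. It is empty if $p\in\{0,1\}$. For $u\in\mathcal B$,
$$p(1-p)\le p_u(1-p_u)+|p_u-p|\le2n(p_u-p)^2.$$
Sum the identities $p_u-p=E_Q(\phi-p)(\Lambda_u-1)$ over $\mathcal B$, each multiplied by its sign. Since $\operatorname{Var}_Q\phi\le p(1-p)$, the Cauchy–Schwarz inequality gives
$$\frac{|\mathcal B|^2}{2n}\le3|\mathcal B|+\frac{|\mathcal B|^2}{4n}.$$
Hence $|\mathcal B|\le12n$.

Let each oracle return $E_Q\phi$ whenever this is permitted, and the true expectation otherwise. Fix the random seed of the algorithm. Its $q$ queries under $Q$ exclude at most $12nq$ of the $qn^2$ vectors, and its output is the same under $P_u$ for every other $u$. The output laws under $Q$ and under a uniformly chosen $P_u$ are therefore within $12/n\le1/3$ in total variation. The testing argument at the start of Section A.3 completes the proof. ∎

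## References

Bahadur, R.R., 1966. A note on quantiles in large samples. Ann. Math. Stat. 37, 577–580.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: A survey of some recent advances. ESAIM Probab. Stat. 9, 323–375.

Brown, D.J., Wegkamp, M.H., 2002. Weighted minimum mean-square distance from independence estimation. Econometrica 70, 2035–2051.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Ann. Statist. 45, 615–646.

Chatterjee, A., Gupta, S., Lahiri, S.N., 2015. On the residual empirical process based on the ALASSO in high dimensions and its functional oracle property. J. Econometrics 186, 317–324.

Chen, G., Lockhart, R.A., 2001. Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist. 29, 748–762.

Compton, S., Schramm, T., 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

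Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diakonikolas, I., Kane, D.M., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proc. 58th IEEE FOCS, pp. 73–84.

El Karoui, N., Purdom, E., 2018. Can we trust the bootstrap in high-dimensions? The case of linear models. J. Mach. Learn. Res. 19 (5), 1–66.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S.S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64 (2), Article 8.

Han, D., Huang, J., Lin, Y., Shen, G., 2022. Robust post-selection inference of high-dimensional mean regression with heavy-tailed asymmetric or heteroskedastic errors. J. Econometrics 230, 416–431.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476–1526.

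Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Mammen, E., 1996. Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307–335.

Manski, C.F., 1983. Closest empirical distribution estimation. Econometrica 51, 305–319.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Portnoy, S., 1986. Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. Ann. Statist. 14, 1152–1170.

van de Geer, S., Bühlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Statist. 42, 1166–1202.

Whitney, H., 1957. On functions with bounded $n$th differences. J. Math. Pures Appl. 36, 67–95.

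Zhang, C.H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. Ser. B 76, 217–242.
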